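# Lipschitz Reparameterization Gives Gradient Descent a Noise-tolerant Linear Rate Exactly on Classes of Finite Assouad Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Richer models often learn more slowly. Wu et al. (2026) removed one such slowdown by reparameterizing the phase of a complex-valued neuron. We determine which target classes admit a parameterization with a linear rate. The setting is realizable least squares in a Hilbert space, with Lipschitz parameterizations that may take values outside the class. Constant-step gradient descent must converge at one linear rate, for all targets and from all times, despite small adversarial relative errors in the residual.

We prove that finitely many parameters achieve this on a bounded class if and only if its Assouad dimension $\alpha$ is finite. The least number of parameters lies between $\alpha$ and $\max\{2,\lfloor\alpha\rfloor+1\}$. A scale-free statistical query dimension determines, up to a polynomial, the best joint bound on parameters, speed and noise tolerance. For Gaussian inputs in $\mathbb C^d$, bias-free zReLU neurons with bounded weights and phases in $[\psi_0,\pi/2]$, $0<\psi_0<\pi/2$, need exactly $4d+2$ parameters, twice their native number. If all phases are allowed, every Lipschitz parameterization has worst-case loss $\Omega(t^{-1/(2d-1)})$ under such errors. Our constructions are existence results and are not claimed to be computationally efficient.

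**Keywords:** Gradient Descent, Convergence Rate, Reparameterization, Assouad Dimension, Complex-valued Neurons

## 1. Introduction

Enlarging a model can slow gradient descent exponentially. One ReLU neuron learns another at a linear rate (Yehudai and Shamir, 2020). The rate drops to $\Theta(t^{-3})$ if the student has several neurons (Xu and Du, 2023) or a trainable phase (Wu et al., 2023).

Wu et al. (2026) asked whether this price must be paid. They replaced the phase by the $2/3$ power of a new parameter and recovered a linear rate on real-valued targets. On complex-valued targets their guarantee remained $O(t^{-1})$, with vanishing step sizes. Both results concern one complex input and hold with constant probability.

Thus some slowdowns come from the choice of coordinates. Others might come from the targets themselves, and the analysis of one parameterization cannot tell the two apart. We therefore ask:

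*Which target classes can gradient descent learn at a linear rate under some parameterization?*

*How many parameters does this take, and how fast can the rate be?*

We answer both questions for Lipschitz parameterizations of the expected square loss. The rate must be uniform over targets and times, and must survive a small relative perturbation of the residual at every step (Definition 1). Table 1 lists the consequences for neurons.

**Table 1:** Linear learnability in the sense of Definition 1. Inputs are Gaussian in $\mathbb C^d=\mathbb R^{2d}$, weights have norm at most one, and there are no biases.

| Target class | Native parameters | Assouad dimension | Fewest parameters for a linear rate |
|---|---|---|---|
| One real-valued neuron | $2d$ | $2d$ | $2d$ or $2d+1$ |
| One complex-valued neuron, phase at least $\psi_0\in(0,\pi/2)$ | $2d+1$ | $4d+1$ | $4d+2$ (Theorem 6) |
| One complex-valued neuron, any phase | $2d+1$ | $\infty$ | Impossible (Theorem 7) |
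| Sum of two real-valued neurons | $4d$ | $\infty$ | Impossible (Theorem 8) |

- **The Assouad dimension decides linear learnability.** A bounded class needs at least as many parameters as its Assouad dimension (Theorem 3). Every larger integer $N\ge2$ suffices (Theorem 4). The class needs no smooth or algebraic structure.

- **Near-orthogonality decides the speed.** The parameter count, the time to halve the loss and the inverse noise tolerance can all be polynomial exactly when a scale-free statistical query dimension is polynomial (Theorem 5).

- **The price of a trainable phase can be computed.** With phases bounded away from zero, one constant step size learns all real- and complex-valued neurons linearly, at the cost of doubling the parameter count. With all phases allowed, no Lipschitz parameterization avoids a polynomial worst-case rate under noise.

Sections 2 and 3 give the background and the setting. Section 4 contains the characterization, Section 5 treats the speed, and Section 6 turns to neurons. Section 7 concludes. All proofs are in the appendices.

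## 2. Related Works

**Slowdown and Its Remedies.** Beyond the reparameterization of Wu et al. (2026), adaptive step sizes restore nearly linear local convergence on several degenerate problems (Davis et al., 2024). Wang et al. (2026) obtain local linear rates for over-parameterized Gaussian mixtures, and Esser and Nielsen (2022) study changes of coordinates for singular models. These works start from a given model. We optimize over all Lipschitz models, and we know of no earlier characterization for that problem.

**Gradient Descent and Statistical Queries.** Designed networks can make gradient descent emulate other learning algorithms (Abbe and Sandon, 2020; Abbe et al., 2021). Our upper bounds follow this idea. They must in addition reach every accuracy with a fixed number of parameters, work for every small step size, and contract the loss at each step. The hiding argument of Lemma 10 goes back to Blum et al. (1994). The dimension in Theorem 5, and the search procedure behind it, are scale-free versions of those of Szörényi (2009) and Feldman (2012).

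**Metric Geometry.** Stable and Lipschitz widths relate Lipschitz parameterizations to metric entropy (Cohen et al., 2022; Petrova and Wojtaszczyk, 2023). Balka and Keleti (2024) study which spaces are Lipschitz images of fractal sets. These results concern representation rather than training. Assouad (1983) embedded every space of finite Assouad dimension into a Euclidean space after raising its metric to a power below one. Without that power, an embedding may not exist even for compact subsets of a Hilbert space (OpenAI, 2026). We use no embedding. We borrow hierarchies of nets from nearest-neighbor search (Krauthgamer and Lee, 2004) and pairwise tests between net points from Birgé (1983).

## 3. Preliminaries

**Notations.** Let $H$ be a real Hilbert space, such as $L^2$ of the input distribution. A *class* is a nonempty bounded set $\mathcal F\subset H$. Balls $B(y,R)$ are closed, and $J^*$ denotes the adjoint of $J$. We write $\lesssim$ and $\asymp$ for bounds up to constant factors.

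**Models.** A *model with $N$ parameters* is a $K$-Lipschitz map $G:\mathbb R^N\to H$, for some finite $K$, together with linear maps $J(u):\mathbb R^N\to H$ of norm at most $K$. We require $J(u)=DG(u)$ wherever $G$ is differentiable. Elsewhere $J$ is a convention, like the derivative of ReLU at zero. The Lipschitz condition says that the tangent kernel is bounded. The values of $G$ need not lie in $\mathcal F$.

**Learning Algorithm.** For a target $y$, the loss at step $t$ is $L_t=\frac12\|G(u_t)-y\|^2$. A *$\delta$-run* is any sequence with

$$u_{t+1}=u_t-\eta J(u_t)^*\big(G(u_t)-y+\xi_t\big),\qquad \|\xi_t\|\le\delta\|G(u_t)-y\|. \tag{1}$$

Taking $\xi_t=0$ gives the *exact run*, which is ordinary gradient descent. The perturbations express that the residual is known only to a fixed relative precision.

**Definition 1** *A class $\mathcal F$ is* linearly learnable with $N$ parameters *if there are a model, a point $u_0$, and constants $\eta,\delta>0$, $C\ge1$, $\rho\in(0,1)$ such that every $\delta$-run from $u_0$, for every $y\in\mathcal F$, satisfies*

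$$L_{t'}\le C\rho^{\,t'-t}L_t\qquad\text{for all }t'\ge t\ge0 .$$

*The least such $N$ is denoted by $N^*(\mathcal F)$, and is $\infty$ if there is none.*

**Definition 2** *The* Assouad dimension *$\dim_A\mathcal F$ is the infimum of all $\alpha\ge0$ for which there is a constant $A$ with the following property. For all $y\in\mathcal F$ and $0<r\le R$, every $r$-separated subset of $\mathcal F\cap B(y,R)$ has at most $A(R/r)^\alpha$ points.*

*The* scale-free statistical query dimension *$\mathrm{sq}(\mathcal F)$ is the supremum of all $n$ for which there are $c\in H$, $R>0$ and a list $y_1,\dots,y_n\in\mathcal F$, with repetitions allowed, such that*

$$R/4\le\|y_i-c\|\le R,\qquad |\langle y_i-c,y_j-c\rangle|\le R^2/n\quad(i\ne j).$$

## 4. The Assouad Dimension Decides Linear Learnability

### 4.1 Fewer Parameters Cannot Converge Linearly

**Theorem 3** *If $\mathcal F$ is linearly learnable with $N$ parameters, then $\dim_A\mathcal F\le N$, and $\mathcal F$ lies in the image of the model.*

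The proof follows one run until its error is of order $R$. Up to that time, the perturbations can hide the differences between all targets in a ball of radius $R$. After that time, linear convergence lets the parameters travel only $O(R)$. Hence this ball of targets is covered by the Lipschitz image of one Euclidean ball of comparable radius. Appendix B gives the details.

### 4.2 Any Larger Number of Parameters Suffices

**Theorem 4** *Let $N\ge2$ be an integer with $N>\dim_A\mathcal F$. There are a model with $N$ parameters and constants $\kappa,\delta,\eta_0>0$ with the following property. For every $y\in\mathcal F$, every $\eta\in(0,\eta_0]$ and every $u_0$ in the unit ball, every $\delta$-run satisfies*

$$L_{t+1}\le(1-\kappa\eta)L_t\qquad\text{for all }t\ge0. \tag{2}$$

*Each $G(u_t)$ is a linear combination of at most five members of $\mathcal F$.*

Theorems 3 and 4 give

$$\dim_A\mathcal F\le N^*(\mathcal F)\le\max\{2,\lfloor\dim_A\mathcal F\rfloor+1\}.$$

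This determines $N^*$ when the dimension is a non-integer above one. At integer dimensions both values occur: a Euclidean ball attains the lower one, and Theorem 6 attains the upper one.

The model depends on the class but not on the target. The unit ball can be replaced by any ball, by rescaling the parameters. For a class of neurons, the learner is at all times a network of width at most five.

**Challenges.** The class may have no usable coordinates, so the learner has to search for the target. Linear convergence leaves little room for a search, because the remaining path must always be comparable to the current error. Every decision must take bounded time, even for a target on the decision boundary. Finally, the sharp count leaves no spare parameter to serve as a clock.

The proof arranges a hierarchy of nets of $\mathcal F$ as nested cubes in $\mathbb R^N$. Inside a cube, the loss decreases along the first coordinate. The other gradient components compare the target with pairs of net points and steer the iterate toward a suitable smaller cube. Sharp ridges resolve ties. The smaller cubes are staggered in all $N$ directions, so the first coordinate serves both as clock and as memory. Appendix C gives the construction.

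## 5. Near-orthogonality Decides the Speed

The rate in Theorem 4 may be exponentially slow in $N$. The next theorem identifies when all resources can be polynomial.

**Theorem 5** *Let $S=\mathrm{sq}(\mathcal F)$.*

*(i) If Definition 1 holds with $\delta\le1$, then*

$$S\le\frac{8(N+1)}{\delta^2}\left(16+\frac{\ln(576C/\delta^2)}{1-\rho}\right).$$

*(ii) If $S<\infty$, there is a model satisfying Eq. (2), for the same targets, step sizes and initial points as in Theorem 4, for which $N$, $1/\delta$ and $1/(\kappa\eta_0)$ are at most $(S+2)^{C_0}$. Here $C_0$ is an absolute constant.*

For (i), one gradient reveals only a few of many nearly orthogonal targets. For (ii), a maximal nearly orthogonal list supplies directions in which to improve the current estimate, and the mechanism of Theorem 4 executes this search. Appendix D contains the proof.

## 6. Complex-valued Neurons Pay in Parameters or in Time

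Let $x$ be standard Gaussian in $\mathbb R^{2d}=\mathbb C^d$, and let $H$ be the corresponding $L^2$ space. Following Wu et al. (2026), a complex-valued neuron is

$$f_{w,\psi}(x)=\mathrm{Re}(z)\,\mathbb I(|\arg z|\le\psi),\qquad z=w^\top\bar x .$$

The phase $\psi=\pi/2$ gives a ReLU neuron. Define

$$\mathcal C_d(\psi_0)=\{f_{w,\psi}:\|w\|\le1,\ \psi_0\le\psi\le\pi/2\}.$$

By Lemma 11, the real-valued neurons form a bi-Lipschitz copy of a ball in $\mathbb R^{2d}$. This gives the first row of Table 1.

### 6.1 Phases Bounded Away from Zero Double the Parameter Count

**Theorem 6** *Let $d\ge1$ and $0<\psi_0<\pi/2$.*

*(i) We have $\dim_A\mathcal C_d(\psi_0)=4d+1$ and $N^*(\mathcal C_d(\psi_0))=4d+2$. No Lipschitz map on $\mathbb R^{4d+1}$ has an image containing $\mathcal C_d(\psi_0)$.*

*(ii) We have $\mathrm{sq}(\mathcal C_d(\psi_0))\le(2d)^{C_1}$, where $C_1$ depends only on $\psi_0$. Hence a possibly larger model satisfies Eq. (2) with $N$, $1/\delta$ and $1/(\kappa\eta_0)$ polynomial in $d$.*

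Moving a jump by $r^2$ changes a function by about $r$ in $L^2$. The phase and the $2d-1$ coordinates of the direction move the jumps, so each contributes two dimensions. The norm contributes one.

For the same reason, the parameterizations of Wu et al. (2026) are not Lipschitz into $L^2$, and our lower bounds do not apply to them. Their loss has a kink at each non-degenerate complex-valued target, which is why they use vanishing steps. Theorem 6 replaces their $O(t^{-1})$ rate by a linear rate with a constant step, using a different model.

### 6.2 Narrow Phases and Redundant Neurons Rule Out a Linear Rate

**Theorem 7** *For all $d,N\ge1$ and $\delta\in(0,1]$ there is $c_0>0$ with the following property. For every model with $N$ parameters, every initial point, every step size and every $t\ge0$, some target in $\mathcal C_d(0)$ and some $\delta$-run satisfy*

$$L_t\ge c_0\,(t+1)^{-1/(2d-1)} .$$

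*In particular, $\dim_A\mathcal C_d(0)=\infty$.*

**Theorem 8** *For every $d\ge1$, the class of sums of two ReLU neurons with weights of norm at most one has infinite Assouad dimension. It is therefore not linearly learnable with any finite number of parameters.*

In Theorem 7, narrow gates in different directions are almost orthogonal. In Theorem 8, a small part of one neuron can split off at many different angular scales, and these perturbations are almost orthogonal. Both statements are uniform over the class, so they do not exclude fast convergence on an individual target. Appendices E and F contain the proofs.

## 7. Conclusions and Prospects

For Lipschitz models, the existence of a noise-tolerant linear rate is a metric property of the target class. The Assouad dimension gives the number of parameters, up to rounding. The theory also separates two effects of a trainable phase. Discontinuity costs a factor of two in parameters, whereas arbitrarily narrow gates cost the linear rate itself.

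Our models are built from nets, and we give no efficient way to evaluate them. Finding efficiently computable models with the optimal parameter count is the main open problem. It would also be useful to characterize linear convergence for exact gradients, for stochastic gradients, and for models that stay inside the target class.

## Appendix A. Useful Lemmas

**Lemma 9** *Let $y_1,\dots,y_n$ be unit vectors with $|\langle y_i,y_j\rangle|\le\gamma$ for $i\ne j$. Every orthogonal projection $\Pi$ of rank at most $m$ satisfies $\sum_i\|\Pi y_i\|^2\le m(1+\gamma n)$.*

**Proof.** The operator $\sum_i y_i\otimes y_i$ has the same norm as the Gram matrix, which is at most $1+\gamma n$. Take its trace against $\Pi$. □

**Lemma 10** *Let $\delta\in(0,1]$ and $\gamma=\delta^2/(8N+8)$. Suppose that the unit vectors $(y_i-c)/\|y_i-c\|$, $i\le n$, have pairwise inner products of absolute value at most $\gamma$. Let $u_0,\dots,u_T$ be an exact run for the target $c\in H$. If $n>(T+1)/\gamma$, then for some $i$ this sequence is a $\delta$-run for $y_i$, and $\|G(u_T)-y_i\|\ge\|y_i-c\|/2$.*

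**Proof.** Let $\Pi_t$ project onto the span of $G(u_t)-c$ and the range of $J(u_t)$. Let $k$ be the number of indices with $\|\Pi_t(y_i-c)\|>\frac\delta2\|y_i-c\|$. Lemma 9 gives $k\delta^2/4\le(N+1)(1+\gamma k)$, so $k\le1/\gamma$.

Hence some $i$ satisfies the reverse inequality for all $t\le T$. For this index,

$$\|G(u_t)-y_i\|\ge\|(I-\Pi_t)(y_i-c)\|\ge\|y_i-c\|/2 .$$

So $\xi_t=\Pi_t(y_i-c)$ is allowed in Eq. (1). It reproduces the exact run for $c$, because $J(u_t)^*(I-\Pi_t)=0$. □

**Lemma 11** *Let $\psi,\psi'\in[\psi_0,\pi/2]$ with $\psi_0>0$. Put $\Delta=\pi/2-\psi$, $\Delta'=\pi/2-\psi'$ and $\hat w=w/\|w\|$. With constants depending only on $\psi_0$,*

$$\|f_{w,\psi}-f_{w',\psi'}\|^2\asymp\|w-w'\|^2+\|w\|\|w'\|\Big(|\Delta^3-\Delta'^3|+\Delta^2\|\hat w-\hat w'\|\Big). \tag{3}$$

*The last term is read as zero if a weight vanishes.*

**Proof.** Let $z,z'$ be the two pre-activations, let $\theta\in[0,\pi]$ be the angle between them, and write $\sigma_\psi(z)=\mathrm{Re}(z)\mathbb I(|\arg z|\le\psi)$. The input law is invariant under multiplication by $e^{\mathrm it}$. So the left side of Eq. (3) is the expectation of

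$$I=\frac1{2\pi}\int_{-\pi}^{\pi}\big(\sigma_\psi(e^{\mathrm it}z)-\sigma_{\psi'}(e^{\mathrm it}z')\big)^2dt .$$

**Step 1: an estimate on the circle.** We claim that

$$I\asymp|z-z'|^2+|z||z'|\big(|\Delta^3-\Delta'^3|+\Delta^2\theta\big), \tag{4}$$

and that the same holds with $\Delta'^2\theta$ in place of $\Delta^2\theta$. By symmetry and homogeneity, assume $z=1$ and $z'=|z'|e^{-\mathrm i\theta}$ with $|z'|\le1$. Put $a=|z-z'|$.

If $a\ge\min\{1,\psi_0\}/2$, both sides are $\asymp1$. Indeed, the parameters range over a compact set on which $I$ is continuous and positive.

Otherwise $|z'|\ge1/2$ and $\theta\le2a\le\psi_0$. The active arcs $[-\psi,\psi]$ and $[\theta-\psi',\theta+\psi']$ both contain $[0,\psi_0]$. On their intersection the difference is a sinusoid of amplitude $a$, which contributes $\asymp a^2$. On their symmetric difference it equals $\pm\cos t$ up to an error of at most $a$. Substituting $t\mapsto\pi/2-|t|$ there gives

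$$I\asymp a^2+\sum_\pm\left|\int_\Delta^{\Delta'\pm\theta}\sin^2t\,dt\right|\asymp a^2+\sum_\pm\big|(\Delta'\pm\theta)^3-\Delta^3\big| .$$

The last terms equal $|\Delta'^3-\Delta^3\pm3\Delta'^2\theta|+O(a^2)$. Thus $I\asymp a^2+|\Delta^3-\Delta'^3|+\Delta'^2\theta$. The other form follows from

$$|\Delta^2-\Delta'^2|\theta\le\theta^2+(\Delta^2-\Delta'^2)^2\lesssim a^2+|\Delta^3-\Delta'^3| .$$

**Step 2: expectation.** We have $\mathbb E|z-z'|^2=2\|w-w'\|^2$ and $\mathbb E|z||z'|\asymp\|w\|\|w'\|$. If the real angle $\vartheta$ between the weights exceeds $\pi/2$, the first term dominates the others and Eq. (3) follows. It remains to show that $\mathbb E[|z||z'|\theta]\asymp\|w-w'\|$ for unit weights with $\vartheta\le\pi/2$.

The upper bound follows from $|z||z'|\theta\lesssim\sqrt{|z||z'|}\,|z-z'|$ and the Cauchy–Schwarz inequality. For the lower bound, write $w'=\alpha w+w_\perp$, with $w_\perp$ complex-orthogonal to $w$. Then $(\mathrm{Im}\,\alpha)^2+\|w_\perp\|^2=\sin^2\vartheta$, and

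$$|z||z'|\theta\ge|\mathrm{Im}(\bar zz')|=|Y|\sin\vartheta,\qquad Y=|z|\,(c_1|z|+c_2g). \tag{5}$$

Here $c_1^2+c_2^2=1$, and $g$ is standard normal and independent of $z$. No such $Y$ has an atom at zero. By compactness of the circle,

$$\sup_{c_1,c_2}\Pr[|Y|\le r]\to0\qquad\text{as }r\to0. \tag{6}$$

In particular $\mathbb E|Y|\gtrsim1$, which completes the proof. □

## Appendix B. Proof of Theorem 3

Fix $y_0\in\mathcal F$ and $R>0$. In the exact run for $y_0$, let $t$ be the first time at which $\|G(u_t)-y_0\|\le(1+1/\delta)R$.

Take any $y\in\mathcal F\cap B(y_0,R)$. Before time $t$, the distance from the model output to $y$ exceeds $R/\delta$. So $\xi=y-y_0$ is an allowed perturbation, and $u_0,\dots,u_t$ is also a $\delta$-run for $y$.

Continue this run with exact steps for $y$. Its error at time $t$ is at most $(2+1/\delta)R$. By Definition 1, its remaining length is at most

$$\frac{\eta K\sqrt C\,(2+1/\delta)}{1-\sqrt\rho}\,R=:C_2R .$$

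The run therefore converges to a point of $B(u_t,C_2R)$ that $G$ maps to $y$. Since $u_t$ does not depend on $y$,

$$\mathcal F\cap B(y_0,R)\subset G\big(B(u_t,C_2R)\big).$$

Preimages of $r$-separated points are $r/K$-separated. Comparing volumes, there are at most $(1+2KC_2R/r)^N$ of them in this ball. □

## Appendix C. Proof of Theorem 4

Rescaling $\mathcal F$ only rescales the step size, so assume $\operatorname{diam}\mathcal F\le1$. If $\mathcal F=\{0\}$, take $G=0$. If $\mathcal F$ spans a line with unit vector $e$, then $G(u)=u_1e$ works with $\kappa=\delta=\eta_0=1/2$. Otherwise fix a plane $P$ spanned by two members of $\mathcal F$, and a unit vector $e_0\in P$.

Subsection C.1 builds a mechanism that executes a search, and Subsection C.2 specifies the search.

### C.1 Optimization Behaviors

Write points of $\mathbb R^N$ as $(s,p)$ with $p\in\mathbb R^{N-1}$. A *box* is a product of compact intervals. Its *length* is its extent in $s$, and its *section* is its projection onto $p$.

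A *layout* is a finite rooted tree of boxes in $[0,1]^N$, together with one cube $Q_i\subset[0,1]^N$ of side $\lambda\le1/4$ for each leaf $i$. We require the following.

- The root box starts at $s=0$ and has section $[0,1]^{N-1}$.
- Every other box starts where its parent ends, and its section lies in the parent's section.
- The cube $Q_i$ starts where leaf $i$ ends, and its section contains that of the leaf.
- All other pairs among the boxes and cubes are disjoint.

Let $\varphi_i$ be the homothety from $[0,1]^N$ onto $Q_i$. For a word $v=v_1\cdots v_k$ of leaves, *cell $v$* is the image of the boxes under $\varphi_{v_1}\circ\cdots\circ\varphi_{v_k}$. Within a cell we use the coordinates $(s,p)$ pulled back by this map. In the cell of the empty word, we prolong the root box to $s\in[-1,0]$.

A *program* assigns a center $c_v\in H$ to each word. On each box of cell $v$ it specifies three piecewise smooth functions of $s$: a height $h\in\mathbb R$, an anchor $c\in H$ and a unit vector $e\in P$. For constants $B\ge1$ and $\ell>0$, we require the following.

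- **(P1)** The triple $(h,c,e)$ is continuous on the cell. It equals $(1,c_v,e_0)$ at $s=0$ and $(\lambda,c_{vi},e_0)$ at the end of leaf $i$. On the prolongation it is $(1-s,c_\emptyset,e_0)$.
- **(P2)** We have $\lambda\le h\le2$, $-3\le h'\le-1/2$, $\|c'\|\le B\lambda^k$ and $\|e'\|\le B$.
- **(P3)** Boxes have length at least $\ell$. Non-leaf boxes may contain disjoint *stages*, which are $s$-intervals of length $\ell$ beginning at least $\ell$ after the start of the box. On a stage, $c$ and $e$ are constant.
- **(P4)** Each stage carries a continuous piecewise linear function $W(p)$ and a unit vector $q$. Either $q=e$ (a *drive*) or $q\perp e$ (a *test*). Let $\chi(s)$ be the tent of height one on each stage and zero elsewhere. Then $\chi W$ is bounded by $B$ and is $B$-Lipschitz on each box.

With constants $D,\Lambda,a$ chosen below, define on cell $v$

$$\Gamma=c(s)+\lambda^k\big[Dh(s)e(s)+a^2\Lambda\chi(s)W(p)\,q\big]. \tag{7}$$

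In global coordinates, put $G(s,ap)=\Gamma(s,p)$. The factor $a$ lets a weak force move $p$ quickly.

For a target $y$, call a box of cell $v$ *good* if $\|c(s)-y\|\le2\lambda^k$ on it. The *score* of a test is $Z=\lambda^{-k}\langle q,y-c\rangle$. A point shared by consecutive boxes is assigned to the later one.

**Lemma 12** *Fix $\tau,\varepsilon\in(0,1]$. One can choose $D,\Lambda,a$ and $\delta,\eta_0,\kappa$ so that $G$ extends to a model and the following holds. Consider a $\delta$-run with $\eta\le\eta_0$, while it lies in a good box with $p$ in the interior of the section.*

1. *Each step increases $s$ by at least $\eta\lambda D^2/4$ and at most $\lambda\ell/8$.*
2. *The vector $p$ moves only in stages, by steps $-\mu_t\nabla W(p)$ of length at most $\varepsilon/4$. Over a drive, or a test with $Z\le-\tau$, the $\mu_t$ are nonnegative and sum to at least $2$. Over a test with $Z\ge\tau$, they are nonpositive and sum to at most $-2$.*
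3. *A step that ends in the same box, or in a good box following it, satisfies Eq. (2).*

*Moreover, $1/\delta$ and $1/(\kappa\eta_0)$ are bounded by a fixed polynomial in $B,1/\lambda,1/\ell,1/\tau,1/\varepsilon$.*

**Proof.** Set

$$D=\frac{84B}{\lambda},\qquad\delta=\frac{\tau}{12D},\qquad\Lambda=\frac{224D^2}{\ell\tau},\qquad\kappa=\frac{\lambda^3D^2}{144},\qquad\eta_0=\min\Big\{\frac{\lambda\ell}{56D^2},\frac{\varepsilon}{12\Lambda BD}\Big\}.$$

Take $a>0$ with $a^2\Lambda B\le\tau/4$ and $9a^2\Lambda^2B^2\le\lambda^3D^2/32$.

**Step 1: the map is Lipschitz.** By scaling, $\Gamma$ has one Lipschitz constant on all boxes. It agrees across consecutive boxes by (P1). Let $\Omega_v$ be the union of cell $v$ and its descendants. By (P2), $\Gamma(\Omega_v)$ has diameter $O(\lambda^k)$, uniformly in $v$.

Choose $d_0\in(0,\lambda\ell)$ below the distance between any two disjoint members of the layout. Given two distinct points, let $v$ be the longest word with both in $\Omega_v$. If their distance is at least $d_0\lambda^k$, the diameter bound applies. Otherwise they lie in one box or in two consecutive boxes, the second of which may be the root box of a child cell. Consecutive boxes have nested sections. So the points are joined within these boxes by a path of at most twice their distance.

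Thus $G$ is Lipschitz on its domain. Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends with the same constant. Extend $G$ to $\mathbb R^N$ in this way.

At the points considered in the lemma, let $J$ consist of the right-hand partial derivatives, and read $\nabla W$ likewise. Elsewhere let $J=DG$ where it exists, and $J=0$ otherwise. After enlarging $K$, this is a model.

**Step 2: the first coordinate advances.** Let $r=\lambda^{-k}(\Gamma-y)$ and $\tilde r=r+\lambda^{-k}\xi_t$. In local coordinates, Eq. (1) becomes

$$s^+=s-\eta\langle\partial_sr,\tilde r\rangle,\qquad p^+=p-\mu_t\nabla W(p),\qquad\mu_t=\eta\Lambda\chi(s)\langle q,\tilde r\rangle .$$

On a good box, $\|r-Dhe\|\le2+\tau/4$. Hence $\|r\|\le3D$ and $\|\tilde r-r\|\le\tau/4$. So both $r$ and $\tilde r$ have the form $Dhe+\zeta$ with $\|\zeta\|\le3$, and have norm at most $3D$.

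We also have $\partial_sr=Dh'e+Dhe'+\nu$, where $\|\nu\|\le2B$ and $e'\perp e$. Therefore

$$\big|\langle\partial_sr,Dhe+\zeta\rangle-D^2hh'\big|\le21BD=\lambda D^2/4 .$$

It follows from (P2) that

$$\langle\partial_sr,r\rangle,\ \langle\partial_sr,\tilde r\rangle\in[-7D^2,\,-\lambda D^2/4]. \tag{8}$$

This proves the first claim.

**Step 3: the stages steer.** We have $\|p^+-p\|\le3\eta\Lambda BD\le\varepsilon/4$. At least $\ell/(28\eta D^2)$ iterates fall in the middle half of a stage, where $\chi\ge1/2$. Hence $\sum\eta\Lambda\chi\ge4/\tau$ over the stage.

In a drive, $\langle q,\tilde r\rangle\ge D\lambda-3\ge\tau/2$. In a test, $|\langle q,\tilde r\rangle+Z|\le\tau/2$. This proves the second claim.

**Step 4: the loss contracts.** Follow a step by moving first $p$ and then $s$. The first move changes $\frac12\|r\|^2$ by at most

$$(3Da^2\Lambda B)(3\eta\Lambda BD)\le\eta\lambda^3D^4/32 .$$

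During the second move, Eq. (8) bounds the derivative of $\frac12\|r\|^2$ above by $-\lambda^2D^2/4$. The extra factor $\lambda$ covers a step that enters a child cell. So this move gives a decrease of at least $\eta\lambda^3D^4/16$. Since $\frac12\|r\|^2\le\frac92D^2$, Eq. (2) follows. □

We use the second claim in the following form. Suppose that a drive moves one coordinate, at unit slope, toward a point $b$ at distance less than one. Then that coordinate approaches $b$, overshoots by at most $\varepsilon/4$, and ends within $\varepsilon/4$ of $b$.

### C.2 The Search

**Step 1: nets.** Fix $\alpha<N$ and $A$ as in Definition 2. Take $\lambda=1/(9m)$, with the integer $m$ so large that

$$M:=3^{N-1}m^N\ge A(8/\lambda)^\alpha .$$

Put $\tau=\lambda/8$ and $\varepsilon=\lambda/(8M)$. Choose any $c_\emptyset\in\mathcal F$. For a word $v$ of length $k$, let $c_{v1},\dots,c_{vM}$ list a maximal $\lambda^{k+1}/8$-separated subset of $\mathcal F\cap B(c_v,\lambda^k)$, with repetitions if needed. Call a pair $(i,j)$ *far* if $\|c_{vi}-c_{vj}\|\ge\lambda^{k+1}/2$.

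**Step 2: layout.** The root box is $[0,1/2]\times[0,1]^{N-1}$. Divide $[2/3,1]\times[0,1]^{N-1}$ into $M$ cubes of side $3\lambda$. List their lower corners $(\sigma_i,g_i)$ with $\sigma_i$ nondecreasing. Let $\mathbf 1$ be the all-ones vector and $\mathbf e_1$ the first coordinate vector of $\mathbb R^{N-1}$. Define

$$s_i=\sigma_i+\lambda,\qquad b_i=g_i+(2\lambda-\varepsilon)\mathbf 1+4i\varepsilon\,\mathbf e_1,$$

$$T_i=[1/2,s_i]\times\big(b_i+[-\varepsilon,\varepsilon]^{N-1}\big),\qquad Q_i=[s_i,s_i+\lambda]\times\big(b_i+[\varepsilon-\lambda,\varepsilon]^{N-1}\big).$$

The boxes $T_i$ are the children of the root and are the leaves.

We check that the sets $T_i\cup Q_i$ are disjoint. Since $4i\varepsilon\le\lambda/2$, the section of $Q_i$ lies strictly inside that of its grid cube. This settles the case $g_i\ne g_j$. Suppose $g_i=g_j$ and $i<j$. Then $Q_j$ starts after $Q_i$ ends. Also, $p_1\ge b_{i,1}+3\varepsilon$ on $T_j$, whereas $p_1\le b_{i,1}+\varepsilon$ on $T_i\cup Q_i$.

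The numbers $\beta_i=b_{i,1}$ are $4\varepsilon$-separated. Relabel the leaves so that $\beta_1<\dots<\beta_M$.

**Step 3: program.** Let $n=2M(M-1)+2$. Divide $[0,1/2]$ into $2n+1$ intervals of equal length $\ell$. The even-numbered intervals carry the following stages, in order.

1. A drive with $W=|p_1-\beta_1|$.
2. Two stages for each pair $(i,j)$ with $i<M$ and $j\le M$, in lexicographic order. The first is omitted unless the pair is far. It is a test with
$$c=\frac{c_{vi}+c_{vj}}2,\qquad q=\frac{c_{vj}-c_{vi}}{\|c_{vj}-c_{vi}\|},$$
with a unit vector $e\in P$ orthogonal to $q$, and with $W$ equal to $p_1$ clipped to $[\beta_i-\varepsilon,\beta_{i+1}-\varepsilon]$. The second is a drive with $W=\min_l|p_1-\beta_l|$.
3. A drive with $W=\|p-b(p_1)\|_1$. Here $b(\cdot)$ is a fixed continuous piecewise linear function that equals $b_l$ on each $[\beta_l-\varepsilon,\beta_l+\varepsilon]$.

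In drives, and on the first and last intervals, take $c=c_v$ and $e=e_0$. Between stages, interpolate $c$ linearly and $e$ along a shortest arc of the unit circle in $P$. On the root box let $h=1-s$. On $T_i$, keep $e=e_0$ and interpolate $(h,c)$ linearly from $(1/2,c_v)$ to $(\lambda,c_{vi})$.

The leaves have lengths in $[1/6,1/2]$, and all anchors lie in $B(c_v,\lambda^k)$. Thus (P1)–(P4) hold with a constant $B$ depending only on $N$ and $m$.

**Step 4: the run selects a correct child.** Call $v$ *valid* if $\|y-c_v\|\le\lambda^k$. The empty word is valid, and every box of a valid cell is good. Suppose that the run is in a valid cell before its first stage, with $p\in(0,1)^{N-1}$.

Say that the *pointer is at $i$* when $|p_1-\beta_i|\le\varepsilon/4$. The first drive puts the pointer at $1$.

The test $(i,j)$ has no effect unless the pointer is at $i$, because $W$ is constant near the other positions. If the pointer is at $i$, the test leaves $p_1$ within $\varepsilon/4$ of $[\beta_i-\varepsilon,\beta_{i+1}-\varepsilon]$. It leaves $p_1$ within $\varepsilon/4$ of the right endpoint if $Z\ge\tau$, and of the left endpoint if $Z\le-\tau$.

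The next drive moves $p_1$ to a nearest $\beta_l$. This also holds at a tie, where the one-sided derivative has absolute value one. So the pointer ends at $i$ or $i+1$. It advances if $Z\ge\tau$, and it stays if $Z\le-\tau$.

Choose $i^*$ with $\|y-c_{vi^*}\|\le\lambda^{k+1}/8$. A far pair $(i^*,j)$ has score at most $-\tau$, so the pointer never passes $i^*$. A far pair $(i,i^*)$ has score at least $\tau$. If the final position is $i<i^*$, the pointer was at $i$ throughout the stages of all pairs $(i,j)$, and so $(i,i^*)$ is not far. In every case the final position $i$ satisfies

$$\|y-c_{vi}\|\le\tfrac58\lambda^{k+1}.$$

Hence $vi$ is valid. The last drive brings every coordinate of $p$ within $\varepsilon/4$ of $b_i$. Throughout, $p$ stays in the open unit cube. The run then crosses $T_i$ and enters cell $vi$ before its first stage, with $p$ in the interior of the section.

**Step 5: conclusion.** By induction and Lemma 12, Eq. (2) holds from every initial point in $(-1,0)\times(0,a)^{N-1}$. This set contains a ball. A translation and a dilation of the parameters turn it into the unit ball, without changing $\delta$ or $\kappa\eta_0$.

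Finally, Eq. (7) involves only the two members spanning $P$ and at most three members $c_v,c_{vi},c_{vj}$. □

## Appendix D. Proof of Theorem 5

**Proof of (i).** Let $c,R,y_1,\dots,y_n$ be as in Definition 2, and let $\gamma=\delta^2/(8N+8)$. We may assume $n>16/\gamma$. Then the normalized differences $y_i-c$ satisfy the hypothesis of Lemma 10.

Follow the exact run for $c$ until the first time $t_0$ at which $\|G(u_{t_0})-c\|\le(1+1/\delta)R$. As in Appendix B, it is a $\delta$-run for every $y_i$ up to this time. In particular $t_0$ is finite. The error for each $y_i$ at time $t_0$ is at most $3R/\delta$.

Put $T=\lfloor\ln(576C/\delta^2)/(1-\rho)\rfloor+1$, so that $C\rho^T<\delta^2/576$. If $n>(T+1)/\gamma$, Lemma 10 extends the run for some $y_i$ by $T$ steps, with final error at least $R/8$. Then $L_{t_0+T}\ge\delta^2L_{t_0}/576$ and $L_{t_0+T}>0$, contradicting Definition 1. Hence $n\le(T+1)/\gamma$. □

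**Proof of (ii).** We keep the reductions at the start of Appendix C and apply Lemma 12 with $\lambda=1/4$, $\varepsilon=1/8$ and $\tau=1/(4S+4)$.

**Step 1: a search with few tests.** Measure distances in units of $\lambda^k$, and suppose that the current estimate $\bar c$ satisfies $\|y-\bar c\|\le1$. Take a maximal list of members of $\mathcal F$ whose distances from $\bar c$ lie in $[1/4,1]$ and whose differences from $\bar c$ have pairwise inner products of absolute value at most $4\tau$. It has at most $S$ entries.

Normalize these differences, include their negatives, and pad the result to $2S$ unit vectors. By maximality, if $\|y-\bar c\|\ge1/4$, one of these vectors satisfies $\langle q,y-\bar c\rangle>4\tau$.

A *round* tests each $q$ with anchor $\bar c+3\tau q$. A test answers yes if $Z\ge\tau$, no if $Z\le-\tau$, and arbitrarily otherwise. At the end of the round, replace $\bar c$ by $\bar c+2\tau q$ for the first $q$ that answered yes, if there is one.

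A yes implies $\langle q,y-\bar c\rangle>2\tau$, so an update decreases $\|y-\bar c\|^2$ by at least $4\tau^2$. An update occurs whenever $\|y-\bar c\|\ge1/4$. After $4(S+1)^2$ rounds, the distance is therefore below $1/4$. This is a binary decision tree of depth $n=8S(S+1)^2$. Choose $c_\emptyset\in\mathcal F$, and let the children of $c_v$ be the $2^n$ outputs of this tree started at $c_v$.

**Step 2: layout and program.** Take $N=n+1$, and divide $[0,1/2]$ into $6n+1$ intervals of length $\ell$. The even-numbered intervals carry three stages for each $l\le n$:

1. a drive with $W=|p_l-1/2|$;
2. the $l$-th test of the tree, with $W$ equal to $p_l$ clipped to $[1/4,3/4]$;
3. a drive with $W=\operatorname{dist}(p_l,\{1/4,3/4\})$.

After the third stage, the current box ends and has two children. They restrict $p_l$ to $[1/8,3/8]$ for no and to $[5/8,7/8]$ for yes. Each box thus determines the earlier answers, and hence its own test. The leaves end at $s=1/2$, where cubes $Q_i$ with the same sections begin.

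Let $h=1-3s/2$. In drives, and at the beginning and ends of the cell, the anchor is the current estimate and $e=e_0$. In tests, choose $e\in P$ orthogonal to $q$. Interpolate as before. Then (P1)–(P4) hold with $B=O(n)$.

**Step 3: conclusion.** By Lemma 12, the three stages leave $p_l$ within $\varepsilon/4$ of $1/4$ or $3/4$, and they record an allowed answer. By Step 1, every box that the run enters is good, and the run leaves cell $v$ through a child with $\|y-c_{vi}\|\le\lambda^{k+1}$. So Eq. (2) holds at every step. The initial ball is handled as in Subsection C.2. Since $N,B,1/\ell$ and $1/\tau$ are polynomial in $S$, the claim follows. □

## Appendix E. Proof of Theorem 6

Write $\mathcal C=\mathcal C_d(\psi_0)$. Constants in Steps 1–3 may depend on $d$ and $\psi_0$.

**Step 1: the dimension is at most $4d+1$.** First restrict to the shell $1/2\le\|w\|\le1$. There Eq. (3) reads

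$$\|f-f'\|^2\asymp(\|w\|-\|w'\|)^2+|\Delta^3-\Delta'^3|+\omega_\Delta(\|\hat w-\hat w'\|),\qquad\omega_\Delta(t)=t^2+\Delta^2t .$$

Consider a subset of diameter at most $2R$. Split it into $O(R/r)$ parts in which $\|w\|$ varies by at most $r$. Split each part into $O(R^2/r^2)$ parts in which $\Delta^3$ varies by at most $r^2$.

In one part, fix a neuron with phase parameter $\Delta$. All directions in this part lie in a cap of radius $t_R$, where $\omega_\Delta(t_R)=C'R^2$ for a constant $C'\ge1$. Define $t_r$ by $\omega_\Delta(t_r)=r^2$. Since $\omega_\Delta(t)/t$ increases, $t_R/t_r\le C'R^2/r^2$. So $O((R/r)^{2(2d-1)})$ caps of radius $t_r$ cover these directions. The resulting pieces have diameter $O(r)$, and their total number is $O((R/r)^{4d+1})$.

The whole class consists of zero and the copies of the shell scaled by $2^{-j}$, and $\|f_{w,\psi}\|\asymp\|w\|$. A ball $B(f,R)$ with $\|f\|\ge2R$ meets boundedly many copies. Any other ball meets only copies with $2^{-j}\lesssim R$. Those with $2^{-j}\le r$ fit in one set of diameter $O(r)$. Each remaining copy needs $O((2^{-j}/r)^{4d+1})$ pieces, and this geometric sum has the required order.

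**Step 2: the dimension is at least $4d+1$.** Let $\Delta_0=\pi/2-\psi_0$, and let $\mathcal C'$ be the part of the shell with $\Delta\in[\Delta_0/2,\Delta_0]$. Write $b=(\hat w,\Delta)$, which ranges over a manifold of dimension $2d$. On $\mathcal C'$,

$$\|f-f'\|^2\asymp(\|w\|-\|w'\|)^2+\|b-b'\|. \tag{9}$$

Hence $\mathcal C'$ contains $\gtrsim r^{-(4d+1)}$ points that are $r$-separated.

**Step 3: $4d+1$ parameters do not suffice.** Let $N=4d+1$, and suppose that a Lipschitz map $G$ on $\mathbb R^N$ has an image containing $\mathcal C'$. Let $E=G^{-1}(\mathcal C')$, a closed set. Define $\Phi(u)=(\|w\|,b)$ on $E$ by reading off the parameters of $G(u)$. The image of $\Phi$ has positive $(2d+1)$-dimensional volume.

By Eq. (9), the first component of $\Phi$ is Lipschitz, and $\|b(u)-b(u')\|\lesssim\|u-u'\|^2$. So the part of $E$ in a ball of radius $t$ has an image of volume $O(t\cdot t^{4d})=O(t^N)$. In particular, $\Phi$ maps null sets to null sets.

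Let $u\in E$ be a Lebesgue density point, and fix an integer $k$. For small $t$, every ball of radius $t/k$ centered in $B(u,t)$ meets $E$. Thus any $u'\in E\cap B(u,t)$ is joined to $u$ by $k$ steps in $E$, each of length at most $3t/k$. This gives $\|b(u)-b(u')\|\lesssim t^2/k$. Hence $\Phi(E\cap B(u,t))$ has volume $O(k^{-2d}t^N)$.

By the Vitali covering theorem, disjoint balls of this kind, with radii at most one, cover almost all of any bounded part of $E$. The image of that part therefore has volume $O(k^{-2d})$ for every $k$, so it is null. Then $\Phi(E)$ is null, a contradiction.

Fewer parameters are excluded by adding unused coordinates. Theorems 3 and 4 now give $N^*(\mathcal C)=4d+2$.

**Step 4: the statistical query dimension.** Constants now depend only on $\psi_0$. We may assume $d\ge2$. Let $c,R,y_1,\dots,y_n$ be as in Definition 2. Choose unitary coordinates $x=(x_1,x_\perp)\in\mathbb C\times\mathbb C^{d-1}$ in which $y_1$ depends only on $x_1$.

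Fix $f=y_i$, with weight $(w_1,w_\perp)$. Let $\tilde x$ be an independent copy of $x_\perp$, and for $\varrho\in[0,1]$ put

$$f^{\varrho}=f\big(x_1,\varrho x_\perp+\sqrt{1-\varrho^2}\,\tilde x\big).$$

Both $f$ and $f^\varrho$ are neurons on $\mathbb C^{2d-1}$, with the same phase and the same weight norm. Their weights are at distance $\sqrt{2-2\varrho}\,\|w_\perp\|$. Let $f_j$ be the component of $f$ of Hermite degree $j$ in $x_\perp$. Lemma 11 gives

$$2\sum_j(1-\varrho^j)\|f_j\|^2=\|f-f^\varrho\|^2\lesssim\sqrt{1-\varrho}\,\|f-f^0\|^2\le4\sqrt{1-\varrho}\,\|f-y_1\|^2 .$$

With $\varrho=1-1/k$, we get $\sum_{j>k}\|f_j\|^2\lesssim k^{-1/2}R^2$. Fix $k=k(\psi_0)$ so that this tail has norm at most $R/16$.

After a unitary change of $x_\perp$, which fixes $y_1$, the neuron $f$ belongs to $\mathcal C_2(\psi_0)\cap B(y_1,2R)$. By Step 1, this set has an $R/16$-net of constant size. Truncating a net element at degree $k$ leaves at most $(k+1)^2$ coefficient functions of $x_1$.

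Let $V$ be spanned by $c$ and by the products of these coefficient functions with all polynomials of degree at most $k$ in the real coordinates of $x_\perp$. Then $\dim V\lesssim(2d)^k$, and every $y_i-c$ is within $R/8$ of $V$. So each normalized difference has squared projection at least $3/4$ onto $V$. Lemma 9 with $\gamma=16/n$ gives $3n/4\le17\dim V$. Theorem 5 completes the proof. □

## Appendix F. Proofs of Theorems 7 and 8

**Proof of Theorem 7.** Let $w,w'$ be unit weights at real angle $\vartheta\in(0,\pi/2]$, and let $\psi\le\pi/4$. Averaging over the circle as in Lemma 11 gives

$$\|f_{w,\psi}\|^2=\frac{2\psi+\sin2\psi}{2\pi}\ge\frac\psi\pi,\qquad0\le\langle f_{w,\psi},f_{w',\psi}\rangle\le\frac\psi\pi\,\mathbb E\big[|z||z'|\,\mathbb I(\theta\le2\psi)\big].$$

By Eq. (5), for every $T>0$,

$$\Pr[\theta\le2\psi]\le\Pr[|z||z'|>T]+\Pr\big[|Y|\le2\psi T/\sin\vartheta\big].$$

Let $\gamma=\delta^2/(8N+8)$. By Eq. (6) and the Cauchy–Schwarz inequality, there is $K_0=K_0(\gamma)$ such that the normalized inner product is at most $\gamma$ whenever $\vartheta\ge K_0\psi$.

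For small $\psi$, a cap of angular radius $\pi/4$ contains $\gtrsim(K_0\psi)^{-(2d-1)}$ weights with pairwise angles in $[K_0\psi,\pi/2]$. Take $\psi=c'(t+1)^{-1/(2d-1)}$, with $c'=c'(d,N,\delta)$ so small that their number exceeds $(t+1)/\gamma$. Lemma 10 with $c=0$ gives a target and a $\delta$-run with $L_t\ge\psi/(8\pi)$.

If the Assouad dimension were finite, Theorem 4 would give a uniform exponential bound, a contradiction. □

**Proof of Theorem 8.** Let $x_1,x_2$ be two real input coordinates, and write $(\cdot)_+$ for ReLU. For $0\le a\le1/4$ and $0<b\le1$, the class contains

$$F_{a,b}=\big((\tfrac12-a)x_1-abx_2\big)_++\big(ax_1+abx_2\big)_+ .$$

At $a=0$ this is $F_0=(x_1/2)_+$. The identity $\alpha_++\beta_+-(\alpha+\beta)_+=\min\{|\alpha|,|\beta|\}\,\mathbb I(\alpha\beta<0)$ and dominated convergence give, in $L^2$ as $a\to0$,

$$\frac{F_{a,b}-F_0}{a}\to g_b:=|x_1+bx_2|\;\mathbb I\big(x_1(x_1+bx_2)<0\big).$$

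The measure of the support of $g_b$ tends to zero with $b$. So $g_b/\|g_b\|$ tends weakly to zero. Hence, for every $n$, there are $b_1,\dots,b_n$ whose normalized functions are at pairwise distances greater than one.

Put $a_i=R/\|g_{b_i}\|$. For small $R$, the functions $F_{a_i,b_i}$ lie in $B(F_0,2R)$ and are $R$-separated. Since $n$ is arbitrary, the Assouad dimension is infinite, and Theorem 3 applies. □
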